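# Tight Bounds for Individual Representation on Voter Interval Profiles and Domains of Bounded Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an approval-based committee election, *individual representation (IR)* entitles each voter $i$ to a number $f_i$ of approved committee members, determined by the cohesive groups she belongs to. These demands cannot be approximated in general. For voter interval profiles, Brill, Israel, Micha, and Peters showed how to give every voter at least $f_i/2-2$ representatives. We improve this to $\lfloor f_i/2\rfloor$, which is the best guarantee valid for all committee sizes. The bound is a special case of a theorem on arbitrary profiles. We introduce the *branching number* $b$ of a profile and give a single polynomial-time rule that provides $\lfloor f_i/b\rfloor$ representatives to every voter and also satisfies PJR+. On every domain that is closed under deleting candidates and under cloning voters and candidates, the optimal approximation factor equals the supremum of the branching numbers. For these domains, we also characterize the achievable guarantees for each fixed committee size. Finally, we show that EJR is incompatible with every constant approximation of IR, even on voter interval profiles.

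## 1 Introduction

We study elections in which $n$ voters submit approval ballots and $k$ candidates are to be chosen. Such elections model the selection of representative bodies, recommendations, and blockchain validators (Lackner and Skowron, 2023).

The usual fairness axioms for this setting, such as extended justified representation (EJR; Aziz et al., 2017) and proportional justified representation (PJR; Sánchez-Fernández et al., 2017), protect *groups*. They allow a particular member of a large, cohesive group to receive nothing. Brill et al. (2022) therefore proposed *individual representation (IR)*: if voter $i$ is among $\ell\cdot n/k$ voters who agree on $\ell$ candidates, then she herself should approve $\ell$ committee members. Let $f_i$ be the largest such $\ell$. A committee provides $(\alpha,\beta)$-IR if every voter $i$ approves at least $(f_i-\beta)/\alpha$ of its members.

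Brill et al. showed that no constants $\alpha,\beta$ work for all profiles, or even for all *candidate interval* profiles. Their main positive result is an efficient algorithm achieving $(2,4)$-IR on *voter interval (VI)* profiles. Their examples imply that $\alpha\ge2$ and $\beta\ge1$ are necessary on this domain, and to our knowledge the gap has not been narrowed since. Later work on interval domains concerns group proportionality (Pierczyński and Skowron, 2022; Avramidis et al., 2026) and optimization versions of semi-strong JR, which asks for only one representative per voter (Chingoma et al., 2026). The related notion of individual fairness in clustering (Jung et al., 2020; Kellerhals and Peters, 2024) approximates distances rather than numbers of representatives.

In this paper, we close the gap by showing that $(2,1)$-IR can always be achieved on VI profiles. We also identify the property of a profile that makes such a result possible. The *branching number* $b$ is the largest number of candidates that have a common supporter, while each of them also has a supporter who approves none of the others. For every profile, our rule finds in polynomial time a committee providing $(b,b-1)$-IR together with PJR+, a strengthening of PJR. VI profiles satisfy $b\le2$. The rule needs no voter order, and it computes neither $b$ nor the values $f_i$.

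We then turn to domains that are closed under deleting candidates and under cloning voters and candidates. If the branching numbers in such a domain are unbounded, no constant approximation exists. If their maximum is $d$, then the factor $d$ is optimal and the additive term $d-1$ is optimal up to one. The additive term is exactly optimal if the domain is also closed under disjoint unions. This explains the contrast between voter interval and candidate interval preferences, and it gives optimal factors for voters located on a circle or on a tree with a bounded number of leaves. Finally, for each fixed $k$, we determine all guarantees that are achievable on such a domain, with an explicit description for VI.

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$ and $[s,t]=\{s,\dots,t\}$. A *profile* $A=(A_1,\dots,A_n)$ assigns to each voter $i\in N=[n]$ a possibly empty ballot $A_i\subseteq C$, where $C$ is a set of $m$ candidates. An *election* is a pair $(A,k)$ with $k\in[m]$, and a *committee* is a set of $k$ candidates.

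For $S\subseteq C$, let $u_i(S)=|A_i\cap S|$ and $N(S)=\{i\in N: S\subseteq A_i\}$. The voters in $N(c)=N(\{c\})$ are the *supporters* of $c$. The *demand* of voter $i$ and the *quota* of candidate $c$ are
$$f_i=\max\{|S| : S\subseteq A_i,\ |N(S)|\ge |S|\cdot n/k\}\qquad\text{and}\qquad q(c)=\lfloor |N(c)|\cdot k/n\rfloor .$$
Demands are NP-hard to compute (Brill et al., 2022), whereas quotas can be read off the profile.

**Definition 1 (Approximate IR).** A *guarantee function* is a non-decreasing function $g:\mathbb N_0\to\mathbb N_0$ with $g(\ell)\le \ell$ for all $\ell$. A set $W\subseteq C$ provides *$g$-IR* if $u_i(W)\ge g(f_i)$ for all $i\in N$. For $\alpha\ge1$ and $\beta\ge0$, it provides *$(\alpha,\beta)$-IR* if $\alpha\cdot u_i(W)+\beta\ge f_i$ for all $i\in N$.

Thus $(\alpha,\beta)$-IR is $g$-IR for $g(\ell)=\max\{0,\lceil(\ell-\beta)/\alpha\rceil\}$. For an integer $d\ge 1$, $(d,d-1)$-IR corresponds to $g(\ell)=\lfloor \ell/d\rfloor$. Adding candidates preserves $g$-IR, so it suffices to find a set of size at most $k$.

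We use two group axioms, introduced by Aziz et al. (2017) and by Brill and Peters (2023), respectively.

**Definition 2.** A committee $W$ provides

- *EJR* if, for all $\ell\ge1$, every group $V$ of at least $\ell n/k$ voters with $\ell$ commonly approved candidates contains a voter $i$ with $u_i(W)\ge\ell$;
- *PJR+* if, for all $\ell\ge1$, every group $V$ of at least $\ell n/k$ voters with a commonly approved candidate outside $W$ satisfies $|W\cap\bigcup_{i\in V}A_i|\ge\ell$.

Our main example of a restricted domain is due to Elkind and Lackner (2015).

**Definition 3 (Voter Interval).** A profile is *voter interval (VI)* if the voters can be ordered so that the supporters of each candidate are consecutive.

When reasoning about a VI profile, we assume that this order is $1,\dots,n$.

## 3 Approximating Individual Representation

In this section, we define the branching number and prove our general upper bound. The definition uses the notion of irredundance from the theory of domination in graphs (Cockayne et al., 1978).

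**Definition 4 (Branching Number).** A set $F\subseteq C$ is *irredundant* if each $c\in F$ has a *private voter*, that is, a voter $p$ with $A_p\cap F=\{c\}$. The *branching number* $b(A)$ is the largest size of an irredundant set that is contained in some ballot. If all ballots are empty, we set $b(A)=1$.

The basic example is the *$d$-star*. It has $d$ candidates, one voter who approves all of them, and, for each candidate, one voter who approves only that candidate. Its branching number is $d$.

Subsets of irredundant sets are irredundant, which gives the following.

**Observation 1.** *If $F$ is irredundant, then $|A_i\cap F|\le b(A)$ for every voter $i$.*

**Example 1.** Let $k\ge4$ be even and $n=k$. There are three classes $L$, $M$, $R$ of $k$ candidates each. Their supporters are $[1,k/2]$, $[2,k-1]$, and $[k/2+1,k]$, respectively. This profile is VI, and $f_1=f_k=k/2$. One candidate from $L$ and one from $M$ form an irredundant subset of $A_2$, with private voters $1$ and $k-1$. An irredundant set contains at most one candidate per class, and no ballot meets all three classes. Hence $b(A)=2$.

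### 3.1 A Pruning Algorithm

Algorithm 1 begins with all candidates and examines them from least to most approved. It discards a candidate $c$ whenever all supporters of $c$ would still have $g(q(c))$ representatives afterwards.

> **Algorithm 1: Prune$(g)$**
>
> 1. $W\gets C$.
> 2. For each $c\in C$, in non-decreasing order of $|N(c)|$: if $u_i(W)>g(q(c))$ for all $i\in N(c)$, then $W\gets W\setminus\{c\}$.
> 3. Return $W$.

The difficulty is to bound the number of surviving candidates, which we do with the next lemma. It is in the spirit of comparisons between weighted domination and weighted independence (Aharoni et al., 2007), and its greedy choice of voters resembles the choice of centers by Jung et al. (2020).

**Lemma 2.** *Let $X\subseteq C$ be a set of candidates, each having at least one supporter. Then there is an irredundant set $F\subseteq X$ with*
$$|X|\le\sum_{c\in F}\ \min_{i\in N(c)}u_i(X).$$

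*Proof.* Fix a strict linear order $\prec$ on the voters along which $u_i(X)$ is non-decreasing. For $c\in X$, let $p(c)$ be the first supporter of $c$ in this order, so that $u_{p(c)}(X)=\min_{i\in N(c)}u_i(X)$.

Set $X_1=X$. As long as $X_t\neq\emptyset$, choose $c_t\in X_t$ such that $p(c_t)$ is as late as possible in $\prec$, and put
$$p_t=p(c_t),\qquad X_{t+1}=X_t\setminus A_{p_t}.$$
Since $c_t\in A_{p_t}$, the process ends. Let $F=\{c_1,\dots,c_r\}$ be the set of chosen candidates.

We claim that $p_t$ is a private voter of $c_t$ for each $t$. Let $s<t$. As $c_t\in X_{s+1}$, voter $p_s$ does not approve $c_t$. In particular, $p_t\ne p_s$. As $c_t\in X_s$, the choice of $c_s$ then gives $p_t\prec p_s$. But $p_s$ is the first supporter of $c_s$, so $p_t$ does not approve $c_s$. This proves the claim, and $F$ is irredundant.

Finally, $X_{r+1}=\emptyset$ means that $X\subseteq A_{p_1}\cup\dots\cup A_{p_r}$. Therefore $|X|\le\sum_{t=1}^r u_{p_t}(X)$, as required. ∎

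**Lemma 3.** *Let $(A,k)$ be an election, $g$ a guarantee function, and $W$ the output of Prune$(g)$. Then*

1. *$W$ provides $g$-IR, and*
2. *every $X\subseteq W$ has an irredundant subset $F$ with $|X|\le\sum_{c\in F}g(q(c))$.*

*Proof.* For the first statement, fix a voter $i$ and a set $S\subseteq A_i$ with $|S|=f_i$ and $|N(S)|\ge f_i\cdot n/k$. If $S\subseteq W$, then $u_i(W)\ge f_i\ge g(f_i)$.

Otherwise, some $c\in S$ was discarded, and $q(c)\ge f_i$ because $N(S)\subseteq N(c)$. Let $c'$ be the last discarded member of $A_i$. The order of examination gives $q(c')\ge q(c)$. Just before $c'$ was discarded, voter $i$ approved at least $g(q(c'))+1$ remaining candidates, and she lost none after $c'$. Hence $u_i(W)\ge g(q(c'))\ge g(f_i)$.

For the second statement, let $c\in X$. Since $c$ was kept, some supporter $i$ of $c$ approved at most $g(q(c))$ of the candidates that remained when $c$ was examined. Those candidates include all of $X$. Thus $c$ has a supporter, and $\min_{i\in N(c)}u_i(X)\le g(q(c))$. The statement now follows from Lemma 2. ∎

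### 3.2 A Voting Rule for Arbitrary Profiles

To obtain a voting rule, we have to choose $g$ and fill the unused seats. We use payments for both purposes. Give every voter $k$ coins and let every candidate cost $n$ coins. A set $W$ is *affordable* if all its members can be paid for simultaneously, with voters paying only for candidates they approve. Up to scaling, this is the notion of Brill and Peters (2024), which derives from priceability (Peters and Skowron, 2020).

Affordability is a maximum flow problem. Connect a source to each $c\in W$ with capacity $n$, each $c\in W$ to its supporters with infinite capacity, and each voter to a sink with capacity $k$. Then $W$ is affordable if and only if there is a flow of value $n|W|$. By the max-flow min-cut theorem, this holds if and only if
$$n\cdot|X|\le k\cdot\Big|\bigcup_{c\in X}N(c)\Big|\qquad\text{for all }X\subseteq W.\tag{1}$$
In particular, we can test affordability and find integral payments in polynomial time.

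> **Algorithm 2: Approximate IR with PJR+**
>
> 1. For $d=1,2,\dots$, let $W$ be the output of Prune$(\ell\mapsto\lfloor\ell/d\rfloor)$. Stop at the first $d$ for which $W$ is affordable, and let the voters pay for $W$.
> 2. While the supporters of some $c\notin W$ have at least $n$ coins left in total, add $c$ to $W$ and let them pay $n$ coins for it.
> 3. Add arbitrary candidates until $|W|=k$, and return $W$.

**Theorem 4.** *For every election $(A,k)$, Algorithm 2 runs in polynomial time and returns a committee $W$ that provides PJR+ and satisfies*
$$u_i(W)\ge\left\lfloor \frac{f_i}{b(A)}\right\rfloor\qquad\text{for all } i\in N.$$
*That is, $W$ provides $(b(A),\,b(A)-1)$-IR.*

*Proof.* Let $b=b(A)$. We first show that the output of Prune$(\ell\mapsto\lfloor\ell/b\rfloor)$ is affordable. Let $X$ be a subset of this output, let $U=\bigcup_{c\in X}N(c)$, and let $F\subseteq X$ be the irredundant set given by Lemma 3. Then
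$$|X|\le\sum_{c\in F}\Big\lfloor \frac{q(c)}b\Big\rfloor\le\frac{k}{bn}\sum_{c\in F}|N(c)|=\frac{k}{bn}\sum_{i\in U}|A_i\cap F|\le\frac kn\,|U|,$$
where the last step uses Observation 1. This is condition (1).

Consequently, Step 1 stops at some $d\le b\le m$. Step 2 has at most $m$ iterations, so the running time is polynomial. The voters own $nk$ coins in total, so at most $k$ candidates are selected in Steps 1 and 2, and Step 3 is well defined. By Lemma 3, every voter $i$ has at least $\lfloor f_i/d\rfloor\ge\lfloor f_i/b\rfloor$ representatives already after Step 1.

PJR+ follows from the standard budget argument (Peters and Skowron, 2020; Brill and Peters, 2023). Let $V$ be a group of at least $\ell n/k$ voters who all approve a candidate outside the final committee. The group starts with at least $\ell n$ coins. When Step 2 ends it has fewer than $n$ coins, since otherwise that candidate could still be added. So it has spent more than $(\ell-1)n$ coins on members of $W\cap\bigcup_{i\in V}A_i$. No candidate receives more than $n$ coins, and thus this set has at least $\ell$ members. ∎

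### 3.3 Relation to EJR

Exact IR implies EJR, so one might hope to replace PJR+ by EJR in Theorem 4. This fails already for branching number $2$, however much the constants are weakened.

**Proposition 5.** *For all $\alpha\ge1$ and $\beta\ge0$, there is an election with a VI profile in which no committee provides both EJR and $(\alpha,\beta)$-IR.*

*Proof.* Take Example 1 with $k/2>2\alpha+\beta$, and let $W$ provide EJR. The $k-2$ voters in $[2,k-1]$ all approve $M$, so one of them approves at least $k-2$ members of $W$. Her ballot is $L\cup M$ or $M\cup R$, and by symmetry we may assume the former. Then $|W\cap R|\le2$. Since $A_k=R$, we get $\alpha\cdot u_k(W)+\beta\le2\alpha+\beta<k/2=f_k$. ∎

The same conclusion holds for every axiom that implies EJR, including core stability.

## 4 Domain Restrictions

We now apply Theorem 4 to restricted domains, beginning with the improvement of the $(2,4)$ bound.

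**Theorem 6.** *Every VI profile has branching number at most $2$. Hence, on VI profiles, Algorithm 2 finds in polynomial time a committee providing $(2,1)$-IR and PJR+.*

*Proof.* Consider three candidates with a common supporter. Among their supporter intervals, choose one that extends furthest to the left and one that extends furthest to the right. The chosen intervals intersect, so their union contains all three intervals. A candidate that was not chosen therefore has no private voter. The second statement follows from Theorem 4. ∎

### 4.1 Optimal Bounds for Closed Domains

A *domain* is a nonempty class of profiles. *Cloning* a candidate means adding a candidate with the same supporters, and cloning a voter means adding a voter with the same ballot. The *disjoint union* of two profiles places them on disjoint sets of voters and candidates, with no approvals between the two parts.

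**Definition 5 (Closed Domain).** A domain $\mathcal D$ is *closed* if it is preserved by deleting candidates (leaving at least one), by cloning candidates, and by cloning voters. We write $b(\mathcal D)=\sup_{A\in\mathcal D}b(A)$.

A guarantee function $g$ is *achievable on $\mathcal D$ for size $k$* if every election $(A,k)$ with $A\in\mathcal D$ has a $g$-IR committee. It is *achievable on $\mathcal D$* if this holds for all $k$. We use the same terms for pairs $(\alpha,\beta)$.

**Theorem 7.** *Let $\mathcal D$ be a closed domain.*

1. *If $b(\mathcal D)=\infty$, then no pair $(\alpha,\beta)$ is achievable on $\mathcal D$.*
2. *If $b(\mathcal D)=d<\infty$, then $(d,d-1)$ is achievable on $\mathcal D$, and every achievable pair satisfies $\alpha\ge d$ and $\beta\ge d-2$.*
3. *If $b(\mathcal D)=d<\infty$ and $\mathcal D$ is also closed under disjoint unions, then a guarantee function $g$ is achievable on $\mathcal D$ if and only if $g(\ell)\le\lfloor\ell/d\rfloor$ for all $\ell$. In particular, $(\alpha,\beta)$ is achievable if and only if $\alpha\ge d$ and $\beta\ge d-1$.*

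*Proof.* All positive claims follow from Theorem 4. The negative claims are trivial if $b(\mathcal D)=1$. So let $d$ be an integer with $2\le d\le b(\mathcal D)$. Our construction shows that $\mathcal D$ contains star-like instances of the kind used in the lower bounds of Brill et al. (2022).

Choose a profile in $\mathcal D$ with a voter $v$ and an irredundant set $F\subseteq A_v$ of size $d$, and fix one private voter for each member of $F$. Given $k\ge1$, delete all candidates outside $F$, and clone the remaining ones until there are $k$ copies of each. Then clone $v$ until she and her clones form at least a $(k-1)/k$ fraction of the voters. Call the result $B_k\in\mathcal D$. In $B_k$, the $d$ fixed voters have pairwise disjoint ballots of size $k$, and $v$ and her clones approve all candidates.

In the election $(B_k,k)$, each fixed voter therefore has demand at least $k-1$. Every committee gives one of them at most $\lfloor k/d\rfloor$ representatives. An achievable pair must thus satisfy
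$$\alpha\cdot\lfloor k/d\rfloor+\beta\ge k-1\qquad\text{for all }k\ge1.$$
Letting $k\to\infty$ gives $\alpha\ge d$, and $k=d-1$ gives $\beta\ge d-2$. This proves the second statement. It also proves the first, as $d$ can then be arbitrarily large.

For the third statement, fix $\ell\ge0$, let $k=2\ell+1$, and take the disjoint union of two copies of $B_k$. It has $2d$ fixed voters with pairwise disjoint ballots. Each of these ballots has $k\ge\ell$ candidates and is approved in full by at least a fraction $(k-1)/(2k)=\ell/k$ of the voters. So all $2d$ fixed voters have demand at least $\ell$. Every committee gives one of them at most
$$\Big\lfloor\frac{2\ell+1}{2d}\Big\rfloor=\Big\lfloor\frac{\ell}{d}\Big\rfloor$$
representatives. As $g$ is non-decreasing, achievability requires $g(\ell)\le\lfloor\ell/d\rfloor$. For $\ell=d-1$, some voter with demand at least $d-1$ has no representative, which forces $\beta\ge d-1$. ∎

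The VI domain is closed, since a cloned voter can be placed next to the original. It is closed under disjoint unions, since voter orders can be concatenated. It also contains the $2$-star. Together with Theorem 6, this gives the following.

**Corollary 8.** *A guarantee function $g$ is achievable on VI if and only if $g(\ell)\le\lfloor\ell/2\rfloor$ for all $\ell$. A pair $(\alpha,\beta)$ is achievable on VI if and only if $\alpha\ge2$ and $\beta\ge1$.*

The candidate interval domain consists of the profiles in which every ballot is an interval of some common order of the candidates. It is closed and contains every star, so the first part of Theorem 7 accounts for its known inapproximability. Appendix A treats further domains.

### 4.2 Fixed Committee Size

For a particular value of $k$, somewhat stronger guarantees may be possible. The next result characterizes them and shows that Algorithm 1 attains all of them. In its statement, quotas are computed with respect to $k$, even if the profile has fewer than $k$ candidates.

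**Theorem 9.** *Let $\mathcal D$ be a closed domain, $k\ge1$, and $g$ a guarantee function. Then $g$ is achievable on $\mathcal D$ for size $k$ if and only if*
$$\sum_{c\in F}g(q(c))\le k\qquad\text{for every }A\in\mathcal D\text{ and every irredundant set }F\text{ of }A.\tag{2}$$
*If so, Prune$(g)$ returns a $g$-IR set of size at most $k$ for every election $(A,k)$ with $A\in\mathcal D$.*

*Proof.* If (2) holds, Lemma 3 with $X=W$ shows that the output $W$ of Prune$(g)$ provides $g$-IR and has size at most $k$.

Conversely, suppose that $A$ and $F$ violate (2). Delete the candidates outside $F$, and clone the others until there are $k$ copies of each. The resulting profile lies in $\mathcal D$. A private voter of $c\in F$ now approves exactly the $k$ copies of $c$, and any $q(c)$ of these show that her demand is at least $q(c)$. Private voters of different candidates have disjoint ballots. Hence every $g$-IR set has size at least $\sum_{c\in F}g(q(c))>k$. ∎

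For VI, condition (2) can be expressed in terms of $g$ and $k$ alone.

**Theorem 10.** *A guarantee function $g$ is achievable on VI for size $k$ if and only if*
$$g(\ell_1)+\dots+g(\ell_t)\le k/2\qquad\text{for all positive integers }\ell_1,\dots,\ell_t\text{ with }\ell_1+\dots+\ell_t\le k-1.\tag{3}$$

*Proof.* Assume (3). We verify (2) for an irredundant set $F=\{c_1,\dots,c_r\}$ of a VI profile. If $r\le1$, this follows from $g(q(c))\le q(c)\le k$.

Let $r\ge2$. Choose a private voter $p_j$ for each $c_j$, index the candidates so that $p_1<\dots<p_r$, and set $p_0=0$ and $p_{r+1}=n+1$. The interval $N(c_j)$ contains $p_j$ and none of the other chosen voters, so it lies strictly between $p_{j-1}$ and $p_{j+1}$. Thus the intervals with odd index are pairwise disjoint and avoid $p_2$. Likewise, those with even index are pairwise disjoint and avoid $p_1$.

In each of the two classes, the quotas sum to at most $(n-1)k/n<k$, and hence to at most $k-1$. By (3) and $g(0)=0$, each class contributes at most $k/2$ to the sum in (2).

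Now suppose that $\ell_1,\dots,\ell_t$ violate (3), and let $n=k^2$. Since $t\le k-1$, we have $\sum_j(\ell_jk+1)\le(k-1)k+(k-1)<n$. We can therefore partition the voters into $t$ consecutive blocks such that block $j$ has at least $\ell_jk+1$ voters. For each block, create two candidates. One is approved by the block without its last voter, and the other by the block without its first voter.

This profile is VI. Its $2t$ candidates form an irredundant set, with the first and last voters of the blocks as private voters. Both candidates of block $j$ have quota at least $\ell_j$. The sum in (2) is thus at least $2\sum_j g(\ell_j)>k$, and $g$ is not achievable by Theorem 9. ∎

For instance, if $\beta<1$, the guarantee function of $(\alpha,\beta)$-IR has $g(1)=1$. Taking $\ell_1=\dots=\ell_{k-1}=1$ in (3) shows that the additive term in Theorem 6 cannot be lowered for any $k\ge3$, whatever the value of $\alpha$.

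## 5 Discussion

On closed domains, the branching number determines the best approximation factor for individual representation, and one efficient rule attains this factor on all of them while also providing PJR+. For voter interval profiles, we obtain the optimal pair $(2,1)$ and a complete description of the achievable guarantee functions for each committee size.

Our optimality statements concern the worst case over a domain. A particular election may admit a better committee, and deciding whether it admits an exact IR committee is NP-hard (Brill et al., 2022). We also establish PJR+ only alongside the guarantee of Theorem 4, and not alongside every guarantee covered by Theorem 9.

Two questions seem natural. In view of Proposition 5, what is the optimal trade-off between approximate IR and approximate EJR? And can the IR guarantee of Theorem 4 be attained by a committee monotone rule?

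## Appendix A: Further Domain Restrictions

Table 1 collects our bounds. The domains other than VI are defined below.

| Domain | Brill et al. (2022) | This paper | Shown to be optimal |
|---|---|---|---|
| Voter interval | $(2,4)$ | $(2,1)$ | $\alpha$ and $\beta$ |
| Voters on a cycle | – | $(2,1)$ | $\alpha$ and $\beta$ |
| Voters on a tree with at most $\lambda$ leaves ($\lambda\ge2$) | – | $(\lambda,\lambda-1)$ | $\alpha$, and $\beta$ up to one |
| Voter interval with $t$ axes | – | $(2t,2t-1)$ | $\alpha$ and $\beta$ |
| Weakly single-crossing | $(2,4)$ | $(2,0)$ | $\alpha$ and $\beta$ |

*Table 1: Pairs $(\alpha,\beta)$ achievable in polynomial time for all committee sizes.*

### A.1 Voters on a Graph

A profile is *connected on* a graph $G$ with vertex set $N$ if every nonempty set $N(c)$ induces a connected subgraph of $G$. VI is the case where $G$ is a path.

**Proposition 11.** *Let $\lambda\ge2$, and let $A$ be connected on a graph $G$ that contains no tree with more than $\lambda$ leaves as a subgraph. Then $b(A)\le\lambda$.*

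*Proof.* Let $F\subseteq A_v$ be irredundant with $|F|\ge2$, and choose a private voter $p_c$ for each $c\in F$. Note that $p_c\ne v$. For each $c$, choose a path from $v$ to $p_c$ inside $N(c)$. This path avoids $p_{c'}$ for all $c'\neq c$. The union of the paths is therefore a connected graph in which every $p_c$ has degree one. Any spanning tree of this union has at least $|F|$ leaves, so $|F|\le\lambda$. ∎

For cycles, Theorem 4 gives $(2,1)$-IR. This is optimal because the domain contains VI.

For trees with at most $\lambda$ leaves, Theorem 4 gives $(\lambda,\lambda-1)$-IR. This domain contains the $\lambda$-star. It is also closed: to clone a voter, subdivide an edge incident to her, or attach the clone to her if she is the only voter. By Theorem 7, every achievable pair has $\alpha\ge\lambda$ and $\beta\ge\lambda-2$.

### A.2 Voter Interval with Several Axes

A profile is *VI with $t$ axes* if the candidates can be split into at most $t$ parts such that the restriction to each part is VI, possibly with a different voter order for each part.

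**Proposition 12.** *A pair $(\alpha,\beta)$ is achievable on VI with $t$ axes if and only if $\alpha\ge2t$ and $\beta\ge2t-1$.*

*Proof.* By Theorem 6, an irredundant subset of a ballot has at most two members in each part. So the branching number is at most $2t$. The $2t$-star belongs to the domain: split its candidates into pairs and, for each pair, place the two private voters directly before and after the voter who approves everything. Like VI, the domain is closed and closed under disjoint unions. The claim follows from Theorem 7. ∎

### A.3 Weakly Single-Crossing Profiles

A profile is *weakly single-crossing (WSC)* (Elkind and Lackner, 2015) if the voters can be ordered so that the following holds for all candidates $c,c'$. The sets $N(c)\setminus N(c')$ and $N(c')\setminus N(c)$ are intervals, and the remaining voters form an interval lying between them.

**Proposition 13.** *Every election with a WSC profile has a $(2,0)$-IR committee, which can be found in polynomial time. No pair with $\alpha<2$ is achievable on WSC.*

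*Proof.* The domain is closed, as a cloned voter can be placed next to the original. It contains the $2$-star, so the lower bound follows from Theorem 7.

Suppose that $\{c_1,c_2,c_3\}$ is irredundant, with private voters $p_1<p_2<p_3$ in the WSC order. Voter $p_3$ approves neither $c_1$ nor $c_2$, so she must lie between $p_1$ and $p_2$, a contradiction. Hence irredundant sets have at most two members.

We check (2) for $g(\ell)=\lceil\ell/2\rceil$. It is immediate for sets with at most one member. In an irredundant pair, neither candidate is approved by all voters, so both quotas are at most $k-1$. The sum in (2) is then at most $2\lceil(k-1)/2\rceil\le k$. By Theorem 9, Prune$(g)$ returns a $(2,0)$-IR set of size at most $k$, which can be extended to a committee. ∎
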